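# How Faint a Connected Anomaly Can Be Detected on an Arbitrary Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

Detecting a path or a connected cluster of vertices with elevated mean is a basic model of anomaly detection on graphs. Its minimax threshold has been studied for lattices, trees and other special families. For an arbitrary graph, it has remained open what the threshold is and whether an efficient test can approach it. We determine the threshold on every graph up to a polylogarithmic factor, in terms of the overlap of two random anomalies that are conditioned to share a few vertices. We also give an algorithm. For a graph with $n$ vertices and anomalies of size $k$, it constructs in time $n^{O(q)}$ a test that is within a factor $O(q^2k^{1/q}\log n)$ of the threshold of that graph. Thus the loss is $O(k^{\varepsilon}\log n)$ in polynomial time, for every fixed $\varepsilon>0$, and $O(\log^2k\,\log n)$ in quasi-polynomial time. The test is a maximum of weighted sums of the observations. Its weights solve a min-max problem, which also produces the prior that proves their near-optimality.

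## 1 Introduction

Many detection tasks ask whether a connected part of a network behaves differently from the rest. Examples include disease surveillance, sensor networks and target tracking. In the standard model (Arias-Castro et al., 2008; 2011; Addario-Berry et al., 2010), we know a graph $G=(V,E)$ and a class $\mathcal C$ of vertex sets, such as its paths or its connected sets of size $k$. We observe $X\in\mathbb R^V$ and test

$$
H_0:\ X=\eta\qquad\text{against}\qquad H_1:\ X=\mu\mathbf 1_S+\eta\ \text{ for some } S\in\mathcal C,
$$

where $\eta$ is noise. The risk of a test $\phi$ is $\mathbb P_0(\phi=1)+\max_{S\in\mathcal C}\mathbb P_{S,\mu}(\phi=0)$. Let $R^*(\mu)$ be the smallest risk of any test. The *minimax threshold* is

$$
\mu^*=\inf\{\mu>0: R^*(\mu)\le 1/2\}.
$$

Arias-Castro et al. (2008) posed the problem of finding this threshold for paths in a graph, and treated lattices and trees. Later analyses also design a test and a prior for each geometry separately. Two tests apply to every class of $k$-sets (Addario-Berry et al., 2010). The sum of all observations succeeds when $\mu\gg\sqrt n/k$, and the scan over $\mathcal C$ succeeds when $\mu\gg\sqrt{\log(2|\mathcal C|)/k}$. Both guarantees can miss $\mu^*$ by a power of $k$ on the same graph. The scan over connected sets is also NP-hard, which has led to convex relaxations (Qian & Saligrama, 2014; Aksoylar et al., 2017). To our knowledge, none of these methods is known to be nearly minimax on every graph. This leaves the following question:

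<p align="center"><i>Given an arbitrary graph, what is the faintest connected anomaly that can be detected, and can an efficient test detect it?</i></p>

We answer the first part up to polylogarithmic factors. We introduce a *pinned collision factor* $\tau_j$ and show that $\mu^*$ is of order $\tau_j^{-1/2}$ up to such factors, with $j=O(\log^2 n)$ (Theorem 1). For the second part, we show that no graph has a polynomial gap between what is statistically possible and what is computationally feasible (Theorem 2).

Both results come from one game. A detector proposes aggregation weights, and an adversary looks for an anomaly that they miss. If the detector wins, its weights form a test. If the adversary keeps winning, its answers can be cut into pieces and independently recombined into a prior that defeats *every* test.

**Notations.** We write $n=|V|$ and assume $2\le k\le n$. The vector $\mathbf 1_S$ is the indicator of $S$, and $e_v=\mathbf 1_{\{v\}}$. The norm $\|\cdot\|$ is Euclidean, and inequalities between vectors are coordinatewise. The letters $c,C$ denote positive absolute constants that may change from line to line. Running time counts operations on real numbers.

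## 2 A Simple Unifying Framework: Scanning Linear Aggregations

**A General Test.** An *aggregation* is a vector $w\ge0$ with $\|w\|=1$. The statistic $\langle w,X\rangle$ has unit noise level and retains signal $\mu\langle w,\mathbf 1_S\rangle$. One aggregation rarely suits all anomalies, so we use a family.

**Definition 1 (Cover).** A *$\rho$-cover* is a finite set $\mathcal W$ of aggregations such that every $S\in\mathcal C$ has some $w\in\mathcal W$ with $\langle w,\mathbf 1_S\rangle\ge\sqrt\rho$.

Given a cover and a level $\alpha\in(0,1)$, we reject $H_0$ when

$$
\max_{w\in\mathcal W}\langle w,X\rangle>\sqrt{2\log(2|\mathcal W|/\alpha)}.\tag{1}
$$

The usual scan uses one aggregation for each member of $\mathcal C$. We will use far fewer.

**Pinned Collision Factor.** Liu et al. (2022) measure the noise left by a graph convolution through its largest squared row norm. We apply this measure to a matrix of conditional inclusion probabilities.

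**Definition 2 (Pinned Collision Factor).** For an integer $j\ge1$, let

$$
\tau_j=\min_{\Pi}\ \max_{A}\ \sum_{v\in V}\Pi(v\in S\mid A\subseteq S)^2 .\tag{2}
$$

The minimum is over distributions $\Pi$ on $\mathcal C$. The maximum is over sets $A\subseteq V$ with $|A|<j$ and $\Pi(A\subseteq S)>0$.

**Remark 1.** The sum in (2) is the expected overlap of two independent anomalies that are both conditioned to contain $A$. It is small when an anomaly can remain spread out after some of its vertices are revealed. If all members of $\mathcal C$ are nonempty and have at most $k$ vertices, then $1\le\tau_j\le k$ for $j\ge2$.

## 3 Main Theory

We first state the setting.

**Assumption 1.** The coordinates of $\eta$ are independent standard Gaussians.

**Assumption 2.** The class $\mathcal C$ is nonempty and is one of the following.

- *Clusters:* the connected sets of exactly $k$ vertices in an undirected graph.
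- *Crossing paths:* the simple paths with at most $k$ vertices from a given set of sources to a given set of targets, in a directed or undirected graph.
- *Oriented trails:* the paths with exactly $k$ vertices from a given set of sources to a given set of targets, in a directed acyclic graph.

Paths are identified with their vertex sets. For oriented trails, taking all vertices as sources gives the problem with an unknown starting point. No assumption is made on degrees, symmetry or geometry.

**Lemma 1.** *If $\mathcal W$ is a $\rho$-cover, then test (1) has risk at most $\alpha$ whenever $\mu\ge\sqrt{8\log(2|\mathcal W|/\alpha)/\rho}$.*

The proof is in Appendix A. The core of the paper is a converse: when we cannot find a small cover, no test of any form can do much better.

**Lemma 2.** *Let $q$ be an integer with $1\le q\le\lceil\log_2k\rceil$. Under Assumptions 1 and 2, there are an explicit number $M$ with $n\le M\le n^{Cq}$ and a deterministic algorithm with the following property. Given $\rho\in[1,9k]$, it runs in time $n^{O(q)}$ and either returns a $\rho$-cover with at most $M$ elements, or correctly reports that*

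$$
R^*(\mu)\ \ge\ 1-C\mu\, q\,k^{1/q}\sqrt{\rho\log M}\qquad\text{for all }\mu>0.\tag{3}
$$

Lemma 2 is established in Section 4. It gives both main theorems.

**Theorem 1 (The threshold on every graph).** *Let $j=\lceil C_0\log k\,\log n\rceil$ for a sufficiently large absolute constant $C_0$. Under Assumptions 1 and 2,*

$$
\frac{c}{(\log k)^{3/2}(\log n)^{1/2}}\cdot\frac1{\sqrt{\tau_j}}\ \le\ \mu^*\ \le\ C(\log k)^{1/2}\log n\cdot\frac1{\sqrt{\tau_j}} .
$$

**Theorem 2 (Nearly minimax tests).** *Let $q$ be an integer with $1\le q\le\lceil\log_2k\rceil$. Under Assumptions 1 and 2, a deterministic algorithm computes in time $n^{O(q)}$ a test of the form (1) and a number $\hat\mu$ such that*

$$
\mu^*\ \le\ \hat\mu\ \le\ Cq^2k^{1/q}(\log n)\,\mu^* .
$$

*The test runs in time $n^{O(q)}$ and has risk at most $1/n$ for every $\mu\ge\hat\mu$.*

The proofs are in Appendix E.

**Remark 2. No polynomial computational gap.** Taking $q=\min(\lceil1/\varepsilon\rceil,\lceil\log_2k\rceil)$ gives polynomial time and a factor $O(\varepsilon^{-2}k^\varepsilon\log n)$, for any fixed $\varepsilon\in(0,1]$. Taking $q=\lceil\log_2k\rceil$ gives time $n^{O(\log k)}$ and a factor $O(\log^2k\log n)$. In both cases the benchmark is the best test for the given graph, with unlimited computation.

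**Remark 3. What the test needs to know.** The test does not use $\mu$. Its risk bound also holds for independent 1-sub-Gaussian noise and for any mean vector that dominates $\mu\mathbf 1_S$. If $k$ is unknown, we can merge the covers for all $k$, which adds at most $\log n$ to the largest $\log|\mathcal W|$.

**Remark 4. The role of Assumption 2.** The lower bound of Theorem 1 is false for general set systems. Acyclicity of oriented trails also matters. For simple paths with exactly $k$ vertices in a general directed graph, approximating $\mu^*$ within $k^{1/2-\varepsilon}$ is NP-hard. Appendix F proves both statements.

**Case Study: the Influence of Graph Structure.** We evaluate (2) for clusters in two examples, with $j\ge2$.

1. *A line of $n$ vertices.* The uniform distribution on $\lfloor n/k\rfloor$ disjoint intervals gives $\tau_1\le2k^2/n$. Pinning one vertex confines $S$ to $2k-1$ vertices, so Cauchy–Schwarz gives $\tau_j\ge k/2$. The threshold is $k^{-1/2}$ up to logarithms, and the unpinned factor $\tau_1$ does not detect this.

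2. *Disjoint cliques of size $s\ge k$.* Pinning one vertex confines $S$ to a clique, so $\tau_j\ge\max(1,k^2/s)$. A uniform $k$-subset of one clique gives $\tau_j\le j+k^2/s$. The threshold is $\min(1,\sqrt s/k)$ up to logarithms. For $s=k^{3/2}$ and $n=k^2$ this is $k^{-1/4}$, whereas the general guarantees for the sum and the scan both require $\mu\gtrsim1$.

## 4 Adversarial Aggregation

We now prove Lemma 2. Fix $q$ and set

$$
h=10q,\qquad b=\Big\lceil\frac{\log_2k}{2q}\Big\rceil,\qquad B=4^b\le4k^{1/q},\qquad \gamma=hB\le 40qk^{1/q}.
$$

Note that $hb\ge5\log_2k$.

### 4.1 The Adversarial Aggregation Problem

**Grammars.** A *grammar* has finitely many symbols, some designated as *start* symbols and some as *terminals*. Each terminal has an output, either $0$ or some $e_v$. Each symbol has a list of *rules*, and a rule is an ordered tuple of one to four symbols.

A *derivation* is an ordered tree labelled by symbols, with all leaves at depth $hb$. Its root is a start symbol, its leaves are terminals, and the children of each internal node form a rule for that node's symbol. Its *output* $Z$ is the sum of the outputs of its leaves.

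**Lemma 3.** *Under Assumption 2, we can construct in polynomial time a grammar with at most $N$ symbols and rules, where $n\le N\le n^C$, such that:*

1. *For every $S\in\mathcal C$, some derivation has output $\mathbf 1_S$.*
2. *For the two path classes, every output has $\|Z\|_1\le k$, and its support contains a member of $\mathcal C$.*
3. *For clusters, the start symbols are the vertices. Every output has $\|Z\|_1=k$, and its support is connected and contains the start vertex.*

The proof is in Appendix B. A derivation may output a vertex repeatedly, so in the third case its support may have fewer than $k$ vertices.

**Contexts.** Consider a node of a derivation at depth $ib$, where $0\le i\le h$. Its *context* consists of its address in $\{1,2,3,4\}^{ib}$ and the symbols on its ancestral line at depths $0,b,\dots,ib$. We call $i$ the level of the context. Contexts form a forest, and there are at most

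$$
M:=(2NB)^{h+1}\le n^{Cq}
$$

of them. A derivation uses each context at most once, and uses at most $B$ children of each context.

For a derivation $\omega$, let $I_a(\omega)\in\{0,1\}$ indicate whether it uses context $a$. Let $Z_a(\omega)$ be the output of the subtree at $a$, with $Z_a=0$ when $I_a=0$. If $\operatorname{out}(\ell)$ denotes the output of the terminal in a level-$h$ context $\ell$, then

$$
Z_a=\sum_{\ell\text{ of level }h\text{, at or below }a} I_\ell\,\operatorname{out}(\ell).\tag{4}
$$

**The game.** The detector chooses $\theta=(w_a,p_a)_a$, where all $w_a,p_a\in\mathbb R^V$ are nonnegative and have norm at most one. The adversary chooses a derivation. We study $\max_\theta\min_\omega F(\omega,\theta)$, where

$$
F(\omega,\theta)=\sum_a\Big[\langle w_a,Z_a\rangle-\sqrt\rho\,\|w_a\|I_a+\langle p_a,\,Z_a-I_a\mathbf 1_V\rangle\Big].\tag{5}
$$

The first two terms compare the aggregated signal with the noise level. The last term penalizes the adversary for repeating vertices.

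### 4.2 Solving the Optimization Problem

The inner minimization is a dynamic program, and $F$ is concave in $\theta$. We can therefore run gradient ascent against an exact adversary. Set

$$
r=2048\gamma,\qquad\delta=\frac1{100\,rM}.
$$

**Lemma 4.** *For $\rho\in[1,9k]$, we can find in time $M^{O(1)}$ either a $\rho$-cover with at most $M$ elements, or a distribution $\nu$ on derivations such that every context $a$ satisfies*

$$
\|\mathbb E_\nu Z_a\|\le\sqrt\rho\;\mathbb E_\nu I_a+\delta,\qquad\|\mathbb E_\nu Z_a\|_\infty\le\mathbb E_\nu I_a+\delta .\tag{6}
$$

The proof is in Appendix C. The distribution $\nu$ is supported on only $M^{O(1)}$ derivations, so it need not be a hard prior: a test could scan its support. We obtain a hard prior by resampling the expansion of each context independently. This preserves all the expectations in (6), and the independence gives exponential bounds on overlaps.

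**Lemma 5.** *If $\rho\ge1$ and some $\nu$ satisfies (6), then $R^*(\mu)\ge1-C\mu\gamma\sqrt{\rho\log M}$ for all $\mu>0$.*

The proof is in Appendix D. Lemmas 3, 4 and 5 together prove Lemma 2.

**Scalability.** The game is solved once for each graph and class, without using the observations. Each subsequent test takes at most $M$ inner products. We have not optimized the exponent in $n^{O(q)}$, and it is too large for practical use.

## 5 Related Work

**Detection of Structured Anomalies.** Arias-Castro et al. (2008) study paths in lattices and trees, and Chatterjee & Zeitouni (2018) treat the planar lattice with an unknown starting point. Their lattice lower bounds use the unpredictable paths of Benjamini et al. (1998) and Häggström & Mossel (1998). Lemma 5 plays the role of those constructions on an arbitrary graph. Addario-Berry et al. (2010) give general upper and lower bounds for set systems, and Arias-Castro et al. (2011) treat clusters in geometric networks. Qian & Saligrama (2014) and Aksoylar et al. (2017) develop semidefinite relaxations for connected subgraphs. Sharpnack et al. (2013) consider the different class of sets with a small cut. Theorem 2 contrasts with submatrix detection, which has a polynomial computational gap under the planted clique hypothesis (Ma & Wu, 2015). Choi et al. (2026) study such gaps in other combinatorial testing problems on graphs.

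**Rounding over Recursive Decompositions.** Top-down randomized rounding on a tree goes back to Garg et al. (2000). Grandoni et al. (2019) combine it with balanced decompositions of trees. Li et al. (2024) and Makarychev et al. (2024) use recursive rounding for paths with many cost functions. Bamas et al. (2025) treat general dynamic programs with packing constraints and obtain the same type of trade-off between time and accuracy. Our grammar, the resampling step and Lemma D.1 are versions of these techniques. In those problems the costs are part of the input. Here the costs are the unknown test, and the quantity to be controlled is the overlap between two independent rounded solutions. Our contribution is to show that the Euclidean constraints (6) control this overlap, and that their dual variables form a test.

## 6 Conclusion

We determined the minimax threshold for connected clusters, crossing paths and oriented trails on every graph, up to polylogarithmic factors. A maximum of linear aggregations attains it to this accuracy in quasi-polynomial time, and within $O(k^\varepsilon\log n)$ in polynomial time. We do not determine the exact logarithmic factors. Whether a polylogarithmic factor can be attained in polynomial time also remains open.

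## References

- L. Addario-Berry, N. Broutin, L. Devroye, G. Lugosi. On combinatorial testing problems. *Annals of Statistics*, 2010.
- C. Aksoylar, L. Orecchia, V. Saligrama. Connected subgraph detection with mirror descent on SDPs. *ICML*, 2017.
- E. Arias-Castro, E. Candès, A. Durand. Detection of an anomalous cluster in a network. *Annals of Statistics*, 2011.
- E. Arias-Castro, E. Candès, H. Helgason, O. Zeitouni. Searching for a trail of evidence in a maze. *Annals of Statistics*, 2008.
- É. Bamas, S. Li, L. Rohwedder. Randomized rounding over dynamic programs. Preprint, 2025.
- I. Benjamini, R. Pemantle, Y. Peres. Unpredictable paths and percolation. *Annals of Probability*, 1998.
- S. Chatterjee, O. Zeitouni. Thresholds for detecting an anomalous path from noisy environments. *Annals of Applied Probability*, 2018.
- I. Choi, P. Patil, A. Rinaldo. On statistical-computational gaps in graph combinatorial testing problems. arXiv:2610.41995, 2026.
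- N. Garg, G. Konjevod, R. Ravi. A polylogarithmic approximation algorithm for the group Steiner tree problem. *Journal of Algorithms*, 2000.
- F. Grandoni, B. Laekhanukit, S. Li. $O(\log^2k/\log\log k)$-approximation algorithm for directed Steiner tree: a tight quasi-polynomial-time algorithm. *STOC*, 2019.
- O. Häggström, E. Mossel. Nearest-neighbor walks with low predictability profile and percolation in $2+\epsilon$ dimensions. *Annals of Probability*, 1998.
- S. Li, C. Xu, R. Zhang. Polylogarithmic approximations for robust s-t path. *ICALP*, 2024.
- S. Liu, R. Ying, H. Dong, L. Lin, J. Chen, D. Wu. How powerful is implicit denoising in graph neural networks. arXiv:2209.14514, 2022.
- Z. Ma, Y. Wu. Computational barriers in minimax submatrix detection. *Annals of Statistics*, 2015.
- Y. Makarychev, M. Ovsiankin, E. Tani. Approximation algorithms for $\ell_p$-shortest path and $\ell_p$-network design problems. *ICALP*, 2024.
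- J. Qian, V. Saligrama. Efficient minimax signal detection on graphs. *NeurIPS*, 2014.
- J. Sharpnack, A. Krishnamurthy, A. Singh. Near-optimal anomaly detection in graphs using Lovász extended scan statistic. *NeurIPS*, 2013.
- M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.

## A Proof of Lemma 1

Let $t$ be the right side of (1). For a unit vector $w$, each of the events $\langle w,\eta\rangle\ge t$ and $\langle w,\eta\rangle\le-t$ has probability at most $e^{-t^2/2}=\alpha/(2|\mathcal W|)$. A union bound shows that the false alarm probability is at most $\alpha/2$.

Under the alternative $S$, some fixed $w\in\mathcal W$ satisfies $\mu\langle w,\mathbf 1_S\rangle\ge\mu\sqrt\rho\ge2t$. A miss requires $\langle w,\eta\rangle\le-t$, which has probability at most $\alpha/2$. ∎

## B Proof of Lemma 3

Both grammars use the following symbols.

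- For each vertex $u$, the symbol $[u]$ is a terminal with output $e_u$ and the single rule $[u]\to[u]$.
- There is a symbol $(u,v,s)$ for all $u,v\in V$ and $0\le s<k$. Among these, $(u,u,0)$ is a terminal with output $0$. If there is an edge from $u$ to $v$, then $(u,v,1)$ is a terminal with output $e_v$.

**Paths.** The rules are

$$
(u,v,s)\to(u,z,s_1),\ (z,v,s_2),\qquad z\in V,\quad s_1+s_2=s .
$$

For each source $u$, target $v$ and allowed length $s$, add a start symbol whose single rule is $\big([u],(u,v,s)\big)$. The allowed lengths are $s\le k-1$ for crossing paths and $s=k-1$ for oriented trails.

By induction, every output counts the visits of a walk of allowed length from a source to a target. Erasing loops gives a crossing path. In an acyclic graph the walk is already a path. This proves property 2.

Conversely, repeated halving derives any path of the class within depth $1+\lceil\log_2k\rceil\le hb$. The rule with $z=v$ and $s_2=0$ extends leaves to depth $hb$. This proves property 1.

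**Clusters.** The start symbol $u$ has the single rule $\big([u],(u,u,k-1)\big)$. The other rules are

$$
(u,v,s)\to(u,z,s_1),\ (z,v,s_2),\ (z,x,s_3),\ (x,x,s_4),\qquad z,x\in V,\quad s_1+\dots+s_4=s.\tag{7}
$$

We claim that any subtree labelled $(u,v,s)$ has an output $Z$ with $\|Z\|_1=s$ such that $\{u\}\cup\operatorname{supp}Z$ is connected and contains $v$. This holds for terminals. Rule (7) preserves it, because the second and third pieces attach to the first at $z$, and the fourth attaches to the third at $x$. Property 3 follows.

For property 1, say that a tree $T\subseteq G$ has *type* $(u,v,s)$ if it is rooted at $u$, contains $v$ and has $s$ edges. We show that for $s\ge2$, its edges can be partitioned into four trees with types as in (7), each with at most $2s/3$ edges.

A *branch* at a vertex consists of an edge to a child together with the subtree of that child. Let $x$ be a deepest vertex whose subtree has at least $s/3$ edges. Every branch at $x$ has fewer than $s/3+1$ edges. If some branch has at least $s/3$ edges, it has exactly $\lceil s/3\rceil\le2s/3$, and we select it. Otherwise we select branches until their total first reaches $s/3$, at which point it is below $2s/3$.

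Let $T'$ be the union of the selected branches, rooted at $x$. Let $T''$ be the remaining tree, which contains $u$ and $x$. Each has at most $2s/3$ edges. There are two cases.

- If $v\in T'$, take $z=x$ and use $T''$, $T'$ and two trivial trees.
- Otherwise let $z$ be the lowest common ancestor of $v$ and $x$. The second and third pieces are the branches of $T''$ at $z$ that contain $v$ and $x$, respectively. They are trivial when $v=z$ or $x=z$, respectively. The first piece is the rest of $T''$, and the fourth is $T'$.

After $\lceil\log_{3/2}k\rceil$ rounds, all pieces have at most one edge. The only such type that is not a terminal is $(u,u,1)$. If its edge is $ux$, one more application of (7), with $z=u$ and $s_3=1$, produces terminals. Leaves are extended by taking $z=x=v$ and $s_1=s$.

Apply this procedure to a spanning tree of $S$. Including the start rule, the depth needed is at most $2+\lceil\log_{3/2}k\rceil\le5\log_2k\le hb$. Each edge outputs its lower endpoint and $[u]$ outputs the root. The total output is $\mathbf 1_S$. ∎

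## C Proof of Lemma 4

**The inner problem.** Fix $\theta$. By (4), we can write $F(\omega,\theta)=\sum_a\operatorname{cost}(a)I_a(\omega)$, with coefficients computable in time $M^{O(1)}$. Process the contexts from level $h$ to level $0$. At level $h$, the value of a context is its cost if its symbol is a terminal, and $+\infty$ otherwise. At a smaller level, its value is its cost plus the minimum, over expansions of its symbol to depth $b$, of the total value of the resulting child contexts.

This last minimum is a dynamic program. Its states are pairs consisting of a symbol and a position in the 4-ary tree of depth $b$, so there are $O(NB)$ of them. Hence a minimizing derivation can be found in time $M^{O(1)}$.

**The outer problem.** We use the regret bound for projected online gradient ascent (Zinkevich, 2003), in its fixed-step form. Let the domain be compact and convex with diameter at most $\Delta$, and let $f_1,\dots,f_T$ be any concave functions with supergradients of norm at most $\Lambda$. With step size $\Delta/(\Lambda\sqrt T)$, the iterates satisfy

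$$
\sum_{t=1}^Tf_t(\theta)-\sum_{t=1}^Tf_t(\theta_t)\le\Delta\Lambda\sqrt T\qquad\text{for every }\theta\text{ in the domain}.
$$

For (5) we may take $\Delta=2\sqrt M$ and $\Lambda=6n\sqrt M$, because $2k+\sqrt\rho+\sqrt n\le6n$. Projection sets negative coordinates to zero and then rescales each block of norm greater than one.

Let $T=\lceil(12nM/\delta)^2\rceil=M^{O(1)}$. At step $t$, compute a minimizer $\omega_t$ of $F(\cdot,\theta_t)$. Stop if $F(\omega_t,\theta_t)>0$. Otherwise update with $f_t=F(\omega_t,\cdot)$.

**If the algorithm stops,** then $F(\omega,\theta_t)>0$ for every derivation. Given $S\in\mathcal C$, take a derivation with output $\mathbf 1_S$. It satisfies $Z_a\le I_a\mathbf 1_S$, so all terms involving $p_a$ are nonpositive. Some context therefore has

$$
\langle w_a,Z_a\rangle>\sqrt\rho\,\|w_a\|I_a .
$$

This forces $I_a=1$ and $w_a\ne0$, and gives $\langle w_a,\mathbf 1_S\rangle>\sqrt\rho\|w_a\|$. The nonzero vectors $w_a$, normalized, form a $\rho$-cover.

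**If it does not stop,** let $\nu$ be the empirical distribution of $\omega_1,\dots,\omega_T$. The regret bound gives $\mathbb E_\nu F(\omega,\theta)\le\delta$ for every $\theta$. The first inequality of (6) is trivial if $\mathbb E_\nu Z_a=0$. Otherwise it follows by taking $w_a=\mathbb E_\nu Z_a/\|\mathbb E_\nu Z_a\|$ and all other blocks zero. The second follows by taking $p_a=e_v$ and all other blocks zero. ∎

## D Proof of Lemma 5

We use the second-moment bound (Arias-Castro et al., 2008, Eq. (2.19)). If $S,S'$ are independent draws from any prior on $\mathcal C$, then

$$
R^*(\mu)\ge1-\tfrac12\sqrt{\mathbb E\,e^{\mu^2|S\cap S'|}-1}.\tag{8}
$$

For a single $S\in\mathcal C$, the total variation distance between $N(0,I)$ and $N(\mu\mathbf 1_S,I)$ is at most $\mu\sqrt k/2$. Hence $R^*(\mu)\ge1-\mu\sqrt k/2$, which proves the lemma when $\rho>k/512$. We assume from now on that $\rho\le k/512$.

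### D.1 Resampling

Let $y_a=\mathbb E_\nu I_a$. Starting from a context $a$ with $y_a>0$, draw the next $b$ layers below it from their law under $\nu(\cdot\mid I_a=1)$. Continue independently from each resulting child context. This produces a valid subtree, because the available rules depend only on the current symbol.

A context can be used only if its parent is used. The conditional probabilities therefore telescope, and the process reaches a descendant $a'$ with probability $y_{a'}/y_a$. By (4), its mean output is $\mathbb E_\nu Z_a/y_a$.

Call $a$ *rare* if $y_a<\delta$. Modify the process so that a rare context outputs $0$ and is not expanded. Let $Y_a$ be the output of the modified process started at $a$, and let $m_a=\mathbb EY_a$. For rare contexts $m_a=0$. For the others, $0\le m_a\le\mathbb E_\nu Z_a/y_a$. By (6) and $\rho\ge1$, every context satisfies

$$
\|m_a\|\le2\sqrt\rho,\qquad\|m_a\|_\infty\le2.\tag{9}
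$$

**Lemma D.1.** *Let $f\ge0$ satisfy $\langle f,m_a\rangle\le K$ for every context $a$. Then, for every $a$ and every $0\le\lambda\le1/(4\gamma K)$,*

$$
\mathbb E\exp(\lambda\langle f,Y_a\rangle)\le\exp(2\lambda\langle f,m_a\rangle).
$$

*Proof.* Let $\lambda_t=\lambda(1+t/h)$ for $0\le t\le h$. We prove by induction on $t$ that the left side is at most $\exp(\lambda_t\langle f,m_a\rangle)$ for contexts of level $h-t$. If $t=0$ or $a$ is rare, then $Y_a$ is deterministic and the claim holds.

Now let $a$ be a context of level $h-t-1$ that is not rare. Let $W=\sum_{a'}\langle f,m_{a'}\rangle$, where the sum is over its sampled children. Then $0\le W\le BK$ and $\mathbb EW=\langle f,m_a\rangle$. Given the children, their outputs are independent, so the induction hypothesis yields

$$
\mathbb E e^{\lambda\langle f,Y_a\rangle}\le\mathbb Ee^{\lambda_tW}\le1+(\lambda_t+\lambda_t^2BK)\,\mathbb EW .
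$$

The second inequality uses $\lambda_tW\le2\lambda BK\le1$ and $e^x\le1+x+x^2$ on $[0,1]$. Finally, $\lambda_t^2BK\le4\lambda^2BK\le\lambda/h$. The right side is therefore at most $\exp(\lambda_{t+1}\langle f,m_a\rangle)$. ∎

### D.2 The Prior

Draw a level-$0$ context $a_0$ with probability $y_{a_0}$. Given $a_0$, draw $r=2048\gamma$ independent copies $Y^1,\dots,Y^r$ of $Y_{a_0}$. Let $H$ be the union of their supports, so that $\mathbf 1_H\le\sum_iY^i$. Put

$$
K_0=16\gamma\rho\,\big(1024+\log(100M)\big).
$$

Let $\mathcal G$ be the event that the following three conditions hold:

- (G1) No copy reaches a rare context.
- (G2) $\langle\mathbf 1_H,m_a\rangle\le K_0$ for every context $a$.
- (G3) $H$ contains a member of $\mathcal C$.

We show that $\mathbb P(\mathcal G)\ge1/2$.

**Condition (G1).** Each copy reaches $a$ with probability at most $y_a$. Thus (G1) fails with probability at most $rM\delta=1/100$.

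**Condition (G2).** By (9), $\langle m_a,m_{a'}\rangle\le4\rho$ for all contexts $a,a'$. Apply Lemma D.1 with $f=m_a$ and $\lambda=1/(16\gamma\rho)$, conditionally on $a_0$. Markov's inequality gives

$$
\mathbb P\big(\langle\mathbf 1_H,m_a\rangle>K_0\big)\le\exp(8r\lambda\rho-\lambda K_0)=\frac1{100M}.
$$

Thus (G2) fails with probability at most $1/100$.

**Condition (G3).** For the path classes, (G1) implies (G3) by Lemma 3. For clusters, (G1) implies that $H$ is a union of connected sets with a common vertex, so $H$ is connected. A connected set with at least $k$ vertices contains a connected set of exactly $k$ vertices. It remains to bound $|H|$ from below.

Call $a_0$ *good* if the process started there reaches a rare context with probability at most $1/2$. By Markov's inequality, $a_0$ fails to be good with probability at most $2M\delta\le1/100$. Condition on a good $a_0$, and write $Y=Y_{a_0}$ and $m=m_{a_0}$. A complete derivation has total output $k$, so $\|m\|_1\ge k/2$.

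Apply Lemma D.1 with $f=e_v$, $K=2$ and $\lambda=1/(8\gamma)$. Since $2\lambda m(v)\le1/2$, we get

$$
1+\lambda m(v)+\tfrac12\lambda^2\,\mathbb E[Y(v)^2]\le e^{2\lambda m(v)}\le1+3\lambda m(v).
$$

Hence $\mathbb E[Y(v)^2]\le32\gamma\,m(v)$. Cauchy–Schwarz gives $\mathbb P(Y(v)>0)\ge m(v)/(32\gamma)$. Therefore

$$
\mathbb E|H|\ge\sum_v\big(1-e^{-64m(v)}\big)\ge64\|m\|_1-2048\|m\|^2\ge32k-8192\rho\ge16k .
$$

Let $D_i$ be the number of vertices lost from $H$ when copy $i$ is removed. Then $0\le D_i\le k$ and $\sum_iD_i\le|H|$. Since $|H|-D_i$ does not depend on copy $i$, the Efron–Stein inequality gives

$$
\operatorname{Var}|H|\le\sum_i\mathbb E[D_i^2]\le k\,\mathbb E|H|.
$$

By Chebyshev's inequality, $\mathbb P(|H|<k)\le4k/\mathbb E|H|\le1/4$.

Altogether, $\mathbb P(\mathcal G)\ge1-3/100-1/4\ge1/2$. Our prior draws $H$ conditionally on $\mathcal G$ and selects $S\in\mathcal C$ with $S\subseteq H$ by a fixed rule.

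### D.3 The Overlap

Let primes denote an independent repetition of the whole construction. Then

$$
|S\cap S'|\le\sum_{i=1}^r\langle\mathbf 1_{H'},Y^i\rangle .
$$

On $\mathcal G'$, condition (G2) says that $f=\mathbf 1_{H'}$ satisfies the hypothesis of Lemma D.1 with $K=K_0$.

Put $x=2r\mu^2K_0$, and first suppose that $x\le1$. Then $\mu^2\le1/(4\gamma K_0)$. Apply Lemma D.1 with $\lambda=\mu^2$, conditionally on the primed construction and on $a_0$. We obtain

$$
\mathbb E_{\rm prior}\,e^{\mu^2|S\cap S'|}-1
\le\frac1{\mathbb P(\mathcal G)^2}\,\mathbb E\Big[\mathbf 1_{\mathcal G'}\Big(e^{\mu^2\sum_i\langle\mathbf 1_{H'},Y^i\rangle}-1\Big)\Big]
\le4(e^x-1)\le8x .
$$

In the first step we dropped the indicator of $\mathcal G$, which is allowed because the integrand is nonnegative. By (8),

$$
R^*(\mu)\ge1-\sqrt{2x}=1-2\mu\sqrt{rK_0}.
$$

This inequality is trivial when $x>1$. Since $rK_0\le C\gamma^2\rho\log M$, the lemma follows. ∎

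## E Proofs of the Main Theorems

**Proof of Theorem 1.** For $|A|<j$, write $y_A(\Pi)=\Pi(A\subseteq S)$ and $z_A(\Pi)=\mathbb E_\Pi[\mathbf 1_S\,\mathbf 1\{A\subseteq S\}]$. The maximum in (2) is at most $\rho$ exactly when $\|z_A\|\le\sqrt\rho\,y_A$ for all such $A$. These conditions are closed in $(\Pi,\rho)$, so the minimum in (2) is attained.

*Upper bound.* Let $\rho=\tau_j/2$. For nonnegative vectors $w_A$ of norm at most one, define

$$
\Phi(\Pi,w)=\sum_{|A|<j}\Big[\langle w_A,z_A(\Pi)\rangle-\sqrt\rho\,\|w_A\|\,y_A(\Pi)\Big].
$$

For every $\Pi$, some $A$ has $\|z_A\|>\sqrt\rho\,y_A$, so $\max_w\Phi(\Pi,w)>0$. By compactness, $\min_\Pi\max_w\Phi>0$. The function $\Phi$ is continuous, linear in $\Pi$ and concave in $w$. The minimax theorem therefore gives one $w$ with $\Phi(\Pi,w)>0$ for all $\Pi$.

Taking $\Pi$ to be a point mass at $S$ shows that some $A\subseteq S$ has $\langle w_A,\mathbf 1_S\rangle>\sqrt\rho\|w_A\|$. The nonzero $w_A$, normalized, thus form a $\rho$-cover with at most $n^j$ elements. Lemma 1 gives $\mu^*\le C\sqrt{j\log n/\tau_j}$, which is the claimed bound.

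*Lower bound.* Take $q=\lceil\log_2k\rceil$ in Lemma 2. Then $k^{1/q}\le2$ and $\log M\le C\log k\log n$. Choose $C_0$ so that $j\ge\max(2,\log M)$.

Let $\Pi$ attain (2), and let $w$ be any aggregation. By Cauchy–Schwarz, $\sum_vw(v)\,\Pi(v\in S\mid A\subseteq S)\le\sqrt{\tau_j}$ for every admissible $A$. Summing successively over $v_j,\dots,v_1$ gives

$$
\mathbb E_\Pi\langle w,\mathbf 1_S\rangle^j=\sum_{v_1,\dots,v_j}w(v_1)\cdots w(v_j)\,\Pi(v_1,\dots,v_j\in S)\le\tau_j^{j/2}.
$$

By Markov's inequality, $\Pi(\langle w,\mathbf 1_S\rangle\ge3\sqrt{\tau_j})\le3^{-j}<1/M$. Hence there is no $9\tau_j$-cover with at most $M$ elements.

Since $9\tau_j\in[1,9k]$, Lemma 2 gives (3) with $\rho=9\tau_j$. It follows that $\mu^*\ge c/(\log k\,\sqrt{\tau_j\log M})$, which is the claimed bound. ∎

**Proof of Theorem 2.** Run the algorithm of Lemma 2 with $\rho=2,4,8,\dots$, and stop at the first value for which it reports (3). No $\rho$-cover exists for $\rho>k$, because $\langle w,\mathbf 1_S\rangle\le\sqrt k$. We therefore stop at some $\rho\le2k$.

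The preceding run provides a $(\rho/2)$-cover with at most $M$ elements. If $\rho=2$, use the $n$ coordinate vectors instead. Apply test (1) to this cover with $\alpha=1/n$, and set

$$
\hat\mu=4\sqrt{\log(2nM)/\rho}.
$$

By Lemma 1, the risk is at most $1/n\le1/2$ for every $\mu\ge\hat\mu$. In particular, $\mu^*\le\hat\mu$. On the other hand, (3) gives $\mu^*\ge c/(qk^{1/q}\sqrt{\rho\log M})$. Since $n\le M\le n^{Cq}$,

$$
\frac{\hat\mu}{\mu^*}\le Cqk^{1/q}\log M\le Cq^2k^{1/q}\log n .\qquad∎
$$

## F Details on Remark 4

**General set systems.** Let $k$ be large and $n=k^2$. Let $\mathcal C$ consist of $L=\lceil e^{\sqrt k}\rceil$ independent uniform $k$-subsets, and let $j$ be as in Theorem 1. A fixed set of at most $j$ vertices lies in each draw with probability at least $n^{-j}$, and $Ln^{-j}\gg j\log n$.

By Chernoff's inequality and a union bound, with high probability all these inclusion frequencies are within a factor of two of their expectations. Under the empirical distribution, each conditional probability in (2) is then at most four times its value for a uniform $k$-subset. Hence $\tau_j\le16(j+1)$.

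The normalized indicators of the $L$ sets form a $k$-cover, so Lemma 1 gives $\mu^*\le Ck^{-1/4}$. The lower bound of Theorem 1 therefore fails for this class.

**Paths of exact length in directed graphs.** Fix $\varepsilon\in(0,1/2)$. Take an instance of directed Hamiltonian path on $t$ vertices, and let $k=\lceil t^{1/\varepsilon}\rceil$. Append $k-t$ layers of $k$ vertices each. Add all arcs from the instance to the first layer and from each layer to the next. Finally, add a separate directed path on $k$ vertices. Let $\mathcal C$ consist of all simple directed paths with exactly $k$ vertices.

If the instance has no Hamiltonian path, then $\mathcal C$ has one member, and $\mu^*\le C/\sqrt k$. If it has one, extend that path by an independent uniform vertex in each layer. This prior satisfies

$$
\mathbb Ee^{\mu^2|S\cap S'|}\le\exp\big(\mu^2t+e^{\mu^2}-1\big),
$$

so (8) gives $\mu^*\ge c/\sqrt t$. The two cases differ by a factor of at least $c\sqrt{k/t}\ge ck^{1/2-\varepsilon/2}$. For large $t$, any number between $\mu^*$ and $k^{1/2-\varepsilon}\mu^*$ therefore decides the Hamiltonian path instance. ∎
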